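\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\HH}{\mathcal H}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[Viscosity approximation with degenerate step sizes]{Viscosity approximation method with degenerate step sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass{47H09; 47H25; 47J20; 47J25}
\keywords{Hilbert space; variational inequality; nonexpansive mapping; inverse strongly monotone operator; nonlinear ergodic theorem}

\begin{abstract}
We study the iteration
\[
x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)SP_Q(x_n-\lambda_nAx_n)
\]
in a Hilbert space, where $S$ is nonexpansive, $A$ is $\nu$-inverse strongly monotone and $f$ is a contraction. The strong convergence theorems of Iiduka--Takahashi and May require the steps $\lambda_n$ to stay in a compact subset of $]0,2\nu[$ and to vary slowly. We remove the second requirement and replace the first by conditions which are necessary and sufficient in large classes. The steps may tend to $0$ or to $2\nu$, and they may vanish at almost all iterations. In particular, we characterize by a spectral condition the sets of iterations at which it is enough to evaluate $A$. This condition cannot be tested in finite dimension: some parameters give convergence for every finite dimensional problem and fail in a separable Hilbert space.
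\end{abstract}
\maketitle

\section{Introduction}

By a \emph{problem} we mean a real Hilbert space $\HH$ together with data $Q,S,A,f$ of the following kind, the number $\nu>0$ being fixed.
\par\noindent(A1) The set $Q\subset\HH$ is nonempty, closed and convex, with metric projection $P_Q$.
\par\noindent(A2) The mapping $S:Q\to Q$ is nonexpansive.
\par\noindent(A3) The operator $A:Q\to\HH$ satisfies $\langle Ax-Ay,x-y\rangle\ge\nu\|Ax-Ay\|^2$ on $Q$.
\par\noindent(A4) The mapping $f:Q\to Q$ has a Lipschitz constant $\rho<1$.
\par\noindent(A5) The set $\Omega=\Fix(S)\cap V$ is nonempty, where
\[
V=\{q\in Q:\ \langle Aq,x-q\rangle\ge0\ \ \forall x\in Q\}.
\]
The set $\Omega$ is closed and convex, so $P_\Omega\circ f$ has a unique fixed point $q^*$. It is characterized by
\begin{equation}
q^*\in\Omega,\qquad \langle f(q^*)-q^*,x-q^*\rangle\le0\quad\forall x\in\Omega. \tag{VP}
\end{equation}

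Takahashi and Toyoda \cite{TT} gave a weakly convergent method for finding a point of $\Omega$. Iiduka and Takahashi \cite{IT} obtained strong convergence for the process
\begin{equation}\label{Alg}
x_1\in Q,\qquad x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)SP_Q(x_n-\lambda_nAx_n)
\end{equation}
with constant $f$. Here and below $\alpha_n\in\,]0,1]$ and $\lambda_n\in[0,2\nu]$. Following the viscosity method of Moudafi \cite{Mou}, Chen, Zhang and Fan \cite{CZF} allowed any contraction $f$. May \cite[Theorem 4.1]{May} proved that $x_n\to q^*$ under the conditions
\begin{enumerate}
\item[(i)] $\alpha_n\to0$ and $\sum\alpha_n=\infty$;
\item[(ii)] $0<\liminf\lambda_n\le\limsup\lambda_n<2\nu$;
\item[(iii)] $\alpha_{n+1}-\alpha_n=o(\alpha_n)$ or $\sum|\alpha_{n+1}-\alpha_n|<\infty$;
\item[(iv)] $\lambda_{n+1}-\lambda_n=o(\alpha_n)$ or $\sum|\lambda_{n+1}-\lambda_n|<\infty$.
\end{enumerate}
He also allowed errors which are summable or $o(\alpha_n)$. Condition (iii) cannot simply be deleted, even if $A=0$ (Suzuki \cite{Su2}). Our subject is the pair of conditions (ii) and (iv).

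Weaker conditions are known for special mappings $S$. For $S=I$, Halpern-type forward-backward methods need no bound on the variation of the steps \cite{LMWX}. Colao and Foglia \cite{CF} allow $\lambda_n\to0$ with $\alpha_n/\lambda_n\to0$ when $S=I$, $Q=\HH$ and $A$ is a gradient. Sulaver \cite{Sul} treats a resolvent step followed by a strongly quasi-nonexpansive $S$. For cocoercive operators it is enough there that, for every $\eps>0$, the indices with $\alpha_n/\lambda_n\ge\eps$ have a finite sum of $\alpha_n$. These arguments rest on a descent inequality which controls all the residuals. A general nonexpansive $S$, such as a rotation, provides no such inequality.

Put
\[
\mu_n=\nu^{-1}\min\{\lambda_n,2\nu-\lambda_n\}\in[0,1].
\]
We write $\alpha_n\ll\mu_n$ if the sums of $\alpha_n$ tend to $0$ over receding intervals on which the sums of $\mu_n$ stay bounded. For every nonexpansive $S$, and under a slightly weaker form of (i) and (iii), we prove the following.
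\begin{enumerate}
\item Condition (iv) can be deleted, and at the same time (ii) can be relaxed to $\alpha_n=o(\mu_n)$.
\item If (iv) is kept, or if the steps are monotone, then \eqref{Alg} converges to $q^*$ for every problem if and only if $\alpha_n\ll\mu_n$.
\item Let the steps be arbitrary, with $\limsup\lambda_n<2\nu$. Then $\alpha_n\ll\mu_n$ is still necessary. It is sufficient, for all $\{\alpha_n\}$, if and only if $\{\mu_n\}$ is \emph{exciting} (Definition \ref{D}). This equivalence holds for the class of problems with $Aq^*=0$, which contains all unconstrained problems. It holds for the class of all problems if the nonzero steps are bounded away from $0$.
\item Some parameters give convergence for all finite dimensional problems but not for all problems.
\end{enumerate}
An iteration with $\lambda_n=0$ uses neither $A$ nor $P_Q$. With $\alpha_n=1/n$, for instance, it is enough to use them at the times $k^d+\lfloor k\sqrt2\rfloor$, for any fixed integer $d\ge2$. It is not enough to use them at all even times.

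Section 2 contains the definitions and some lemmas. Section 3 proves our main tool, a nonlinear mean ergodic theorem for sparse weights. Section 4 treats the convergence of \eqref{Alg} and of its perturbed version, and Section 5 the necessity of the conditions. Examples are collected in Section 6.

\section{Preliminaries}

Replacing $A$ by $\nu A$ and $\lambda_n$ by $\lambda_n/\nu$, we assume $\nu=1$ in this section and in all proofs. For $\lambda\in[0,2]$, the mapping $T_\lambda=P_Q\circ(I-\lambda A)$ is nonexpansive on $Q$ and fixes every point of $V$ (see \cite[Lemma 2.4]{May}; $T_0$ is the identity).

An \emph{interval} is a nonempty finite set $I$ of consecutive positive integers. We write $a(I)=\sum_{n\in I}a_n$, and $I_j\to\infty$ means $\min I_j\to\infty$. For real $a_n$ and $b_n\in[0,1]$, we write $a_n\ll b_n$ if for every $\eps>0$
\[
a(I)\le\eps(1+b(I))\quad\text{whenever $\min I$ is large enough.}
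\]
Every $I$ can be cut into at most $1+b(I)$ intervals $J$ with $b(J)\le2$. Hence $a_n\ll b_n$ holds if and only if
\begin{equation}\label{win}
\limsup_ja(I_j)\le0\quad\text{whenever $I_j\to\infty$ and $b(I_j)\le2$.}
\end{equation}
The relation is transitive, is preserved by sums on the left, and holds if $a_n=o(b_n)$ or $\sum|a_n|<\infty$. Thus (i) and (iii) imply our hypothesis on $\{\alpha_n\}$:
\begin{equation}
\alpha_n\to0,\qquad\sum\alpha_n=\infty,\qquad|\alpha_{n+1}-\alpha_n|\ll\alpha_n. \tag{R}
\end{equation}
The next condition prevents the steps from jumping between the two endpoints. It follows from (ii), and also from (iv).
\begin{equation}
\limsup\lambda_n<2\nu,\quad\text{or}\quad\liminf\lambda_n>0,\quad\text{or}\quad\lambda_{n+1}-\lambda_n\to0. \tag{N}
\end{equation}

A \emph{measure} is a finite positive Borel measure on the unit circle. For a finitely supported real sequence $a$ on $\mathbb Z$, put $\hat a(z)=\sum a_kz^k$. A \emph{weight} is such a sequence $c$ with $c_k\ge0$ and $\sum c_k=1$. We set
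\[
[c]_\sigma=\|(1-z)\hat c\|_{L^2(\sigma)}.
\]
This quantity does not change when $c$ is translated. The uniform weight $d_L$ on $\{0,\dots,L-1\}$ satisfies $|(1-z)\hat d_L|\le2/L$.

\begin{definition}\label{D}
An interval is $(\sigma,\eps,M)$-\emph{good} if it supports a weight $c$ with
\[
c_k\le M\mu_k\ \text{ for all }k,\qquad [c]_\sigma\le\eps.
\]
The sequence $\{\mu_n\}$ is \emph{exciting} if, for every measure $\sigma$ and every $\eps\in\,]0,1]$, there is $M\ge1$ such that every interval $I\subset[M,\infty[$ with $\mu(I)\ge M$ is $(\sigma,\eps,M)$-good. It is \emph{strongly exciting} if the same holds with $\mu(I)\ge M$ replaced by $\sum_{k\in I}\min\{\mu_k,1/M\}\ge\eps$.
\end{definition}

In both definitions $M$ may be increased. Since $\mu_k\le M\min\{\mu_k,1/M\}$, a strongly exciting sequence is exciting. The name is borrowed from persistent excitation in adaptive control. Testing sets of integers against measures on the circle is the method of the theory of van der Corput sets \cite{KM}.

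\begin{lemma}\label{tame}
Let $C\ge1$. If $(\mu_n-C\mu_{n+1})_+\ll\mu_n$ or $(\mu_{n+1}-C\mu_n)_+\ll\mu_n$, then $\{\mu_n\}$ is strongly exciting.
\end{lemma}

\begin{proof}
We treat the first case; the second is its mirror image. Put $h_n=(\mu_n-C\mu_{n+1})_+$. Given $\sigma$ and $\eps$, choose $L$ with $[d_L]_\sigma\le\eps$, and put $g_k=\min_{0\le l<L}\mu_{k+l}$. Iterating $\mu_k\le C\mu_{k+1}+h_k$ gives $\mu_k\le C^L(g_k+h([k,k+L]))$.

Let $M\ge4L/\eps$, and let $I\subset[M,\infty[$ satisfy $\sum_I\min\{\mu_k,1/M\}\ge\eps$. After removing $L$ points at each end of $I$, we still find a subinterval $J$ with $\eps/2\le\mu(J)\le2$. Let $J'$ be $J$ enlarged by $L$ points at each end. Then
\[
\eps/2\le C^L\big(g(J)+Lh(J')\big),\qquad\mu(J')\le2+2L.
\]
For large $M$, the hypothesis therefore gives $g(J)\ge\eps C^{-L}/4\ge1/M$. The convolution $c=(g1_J)*d_L/g(J)$ is a weight on $I$ with $c_k\le M\mu_k$ and $[c]_\sigma\le[d_L]_\sigma$.
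\end{proof}

\begin{lemma}\label{side}
Under {\rm(N)} there is a constant $C_0$ with the following property. For every $K$, and every interval $I$ with $\mu(I)\le K$ and $\min I$ large enough in terms of $K$, there is $\ell\in\{0,2\}$ such that $|\lambda_k-\ell|\le C_0\mu_k$ on $I$.
\end{lemma}

\begin{proof}
Let $0<\delta\le1$. If $\lambda_k\le2-\delta$, then $\lambda_k\le2\mu_k/\delta$. If $\lambda_k\ge\delta$, then $2-\lambda_k\le2\mu_k/\delta$. This settles the first two cases of (N). In the third, take $\delta=1/2$. A distant interval containing a step below $1/2$ and a step above $3/2$ contains more than $2K$ indices with $\mu_k\ge1/2$, which is excluded.
\end{proof}

The following is a version for interval sums of a lemma of Xu \cite{Xu}.

\begin{lemma}\label{xu}
Let $\sum\alpha_n=\infty$, $0<\gamma\le1$ and $b_n\ll\alpha_n$. If $a_n\ge0$ and $a_{n+1}\le(1-\gamma\alpha_n)a_n+b_n$, then $a_n\to0$.
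\end{lemma}

\begin{proof}
Fix $\eps>0$, put $\eta=2\eps/\gamma$, and consider only indices so large that $b(I)\le\eps(1+\alpha(I))$. If $a_k>\eta$ on $I=[m,n-1]$, summation gives $a_n\le a_m+\eps-\eps\alpha(I)$. Hence $a_k\le\eta$ for some $k$. For each such $k$ we have $a_{k+1}\le\eta+2\eps$, and the same estimate keeps the sequence at most $\eta+3\eps$ until it returns to $[0,\eta]$. Thus $\limsup a_n\le\eta+3\eps$.
\end{proof}

\begin{lemma}\label{step}
Let $x,y\in Q$, $q\in V$, $\lambda\in\,]0,2[$ and $\ell\in[0,2]$. Put $\mu=\min\{\lambda,2-\lambda\}$, $w=T_\lambda x$ and $D=\|x-q\|^2-\|w-q\|^2$. Then
\begin{gather}
\|Ax-Aq\|\le\sqrt{D/\mu},\qquad\|x-w\|\le\sqrt D+\lambda\sqrt{D/\mu}\le3\sqrt{D/\mu},\label{s1}\\
\|w-T_\ell x\|\le|\lambda-\ell|\,\|x-w\|/\lambda\le|\lambda-\ell|\,\|Ax\|,\label{s2}\\
\langle Ay,x-y\rangle\le(\|x-y\|+3\|Aq\|)\sqrt{D/\mu}+D/\mu.\label{s3}
\end{gather}
\end{lemma}

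\begin{proof}
Put $b=Ax-Aq$. The vector $v=x-\lambda Ax-w$ is normal to $Q$ at $w$, so $\langle v,w-q\rangle\ge0$. With (A3), this gives
\begin{align*}
D&\ge\|x-w\|^2+2\lambda\langle Ax,w-q\rangle\\
&\ge\|x-w-\lambda b\|^2+\lambda(2-\lambda)\|b\|^2+2\lambda\langle Aq,w-q\rangle.
\end{align*}
The three terms are nonnegative and $\lambda(2-\lambda)\ge\mu$. We obtain \eqref{s1} and $\langle Aq,w-q\rangle\le D/\mu$. Then \eqref{s3} follows from
\[
\langle Ay,x-y\rangle\le\langle Ax,x-y\rangle\le\langle b,x-y\rangle+\langle Aq,x-w\rangle+\langle Aq,w-q\rangle.
\]
Finally, $w=P_Q(w+\ell v/\lambda)$ and $w+\ell v/\lambda-(x-\ell Ax)=(1-\ell/\lambda)(w-x)$. Since $P_Q$ is nonexpansive and fixes $x$, we get \eqref{s2}.
\end{proof}

The last lemma is the classical argument behind Baillon's ergodic theorem \cite{Bai,BB}.

\begin{lemma}\label{mean}
Let $W:Q\to Q$ be nonexpansive and let $\{x_n\}\subset Q$ be bounded. Let $c^j$ be weights on $\mathbb N$ with $\sum_{k\in\mathbb Z}|c^j_{k+1}-c^j_k|\to0$ and $\sum_kc^j_k\|x_{k+1}-Wx_k\|\to0$. Then $W$ fixes every weak cluster point $p$ of $\sum_kc^j_kx_k$.
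\end{lemma}

\begin{proof}
Square the inequality $\|x_{k+1}-Wp\|\le\|x_k-p\|+\|x_{k+1}-Wx_k\|$, average, and shift the index on the left. This gives $\sum_kc^j_k(\|x_k-Wp\|^2-\|x_k-p\|^2)\le o(1)$. Along a subsequence, the left side tends to $\|p-Wp\|^2$.
\end{proof}

\section{A mean ergodic theorem for sparse weights}

If most steps vanish, the weights of Definition \ref{D} are far from shift invariant and Lemma \ref{mean} does not apply. The next theorem replaces it. The essential point is that $\sigma$ is determined before the weights are chosen. We use the limits of correlations along an orbit, as in \cite{BB}.

\begin{theorem}\label{erg}
Let $W:Q\to Q$ be nonexpansive with a fixed point, and let $\{x_n\}\subset Q$ be bounded. There is a measure $\sigma$, purely atomic if $\dim\HH<\infty$, with the following property.

Let $j$ run through an infinite subset of $\mathbb N$, and let $B_j$ be intervals with
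\[
\eta_j:=\sum_{k\in B_j}\|x_{k+1}-Wx_k\|\to0.
\]
Suppose that $B_j$ contains $j$ disjoint intervals, on each of which a weight $c$ with $[c]_\sigma\le1/j$ is given. Then one of these weights, $c^j$, can be selected for each $j$ so that $W$ fixes every weak cluster point of $\sum_kc^j_kx_k$.
\end{theorem}

\begin{proof}
We may assume $W0=0$. Let $R=\sup\|x_n\|$, and let $Q_0$ be the closed convex hull of $0$ and the $x_n$. It has a dense sequence $\{y_i\}_{i\ge1}$.

\emph{Step 1: the measure.} The numbers $\|W^sy_i\|$ and $\|W^{s+h}y_i-W^sy_i\|$ are nonincreasing in $s$. Hence $\lim_s\langle W^{s+h}y_i,W^sy_i\rangle$ exists, and it is a positive definite function of $h\in\mathbb Z$. By Herglotz's theorem there is a measure $\sigma_i$, of mass at most $R^2$, such that
\begin{equation}\label{spec}
\lim_{s\to\infty}\Big\|\sum_ta_tW^{s+t}y_i\Big\|=\|\hat a\|_{L^2(\sigma_i)}
\end{equation}
for all finitely supported real $a$. Let $\sigma_0$ be a purely atomic measure charging every root of unity, and put $\sigma=\sum_{i\ge0}2^{-i}\sigma_i$. If $\dim\HH=d<\infty$, the Gram matrix of $1,z,\dots,z^d$ in $L^2(\sigma_i)$, $i\ge1$, is a limit of singular matrices. Then $\sigma_i$ is carried by the zeros of a nonzero polynomial, so $\sigma$ is purely atomic.

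Every weight satisfies $\max_kc_k\le r^{-1}\sum_{\zeta^r=1}|\hat c(\zeta)|$ for all $r\in\mathbb N$. Because of $\sigma_0$, it follows that $\max_kc_k\to0$ as $j\to\infty$, uniformly over the $j$ given weights. In particular, the lengths of their intervals tend uniformly to infinity.

\emph{Step 2: the selection.} By nonexpansiveness,
\begin{equation}\label{shadow}
\|x_{k+s}-W^sx_k\|\le\eta_j\qquad(s\ge0,\ k,k+s\in B_j).
\end{equation}
Let $\{p_r\}_{r\ge1}$ be dense in $\Fix(W)\cap Q_0$ and put $\psi(x)=\sum2^{-r}\|x-p_r\|$, so that $0\le\psi\le2R$ on $Q_0$. Let $s_1<\dots<s_j$ be the left endpoints of the given intervals, $j\ge3$. By telescoping, some $i\le j-2$ satisfies $\psi(x_{s_i})-\psi(x_{s_{i+2}})\le4R/(j-2)$. We select the $i$-th weight and write it $c=c^j$. Let $N=N_j$ be the right endpoint of its interval, and put $H_j=[s_i,s_{i+2}]$. For each fixed $t\ge0$ we have $N+t\in H_j$ when $j$ is large.

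By \eqref{shadow}, each $\|x_k-p_r\|$ increases by at most $\eta_j$ between any two points of $H_j$. The choice of $i$ then forces its oscillation on $H_j$ to tend to $0$. By density, and since $W0=0$,
\begin{equation}\label{osc}
\operatorname*{osc}_{k\in H_j}\|x_k\|\to0,\qquad\operatorname*{osc}_{k\in H_j}\langle x_k,p\rangle\to0\quad\forall p\in\Fix(W)\cap Q_0.
\end{equation}
Let $m_0$ be a weak cluster point of $\sum c_kx_k$. Passing to a subsequence, we may assume that $\|x_k\|$ converges to a constant uniformly on $H_j$, and that for all $t,t'\ge0$
\[
\sum_kc_kx_{k+t}\rightharpoonup m_t\in Q_0,\qquad\sum_kc_k\langle x_{k+t},x_{k+t'}\rangle\to\Gamma(t,t').
\]

\emph{Step 3: the means of $m_t$ converge strongly.} Fix $h\ge0$. As long as $k,k+h\in H_j$, the positive increments of $k\mapsto\|x_{k+h}-x_k\|$ have sum at most $2\eta_j$. Its total variation is thus at most $2R+4\eta_j$. Since $\max c_k\to0$ and the norms are asymptotically constant, we get $\Gamma(t+h+1,t+1)=\Gamma(t+h,t)$. So $\Gamma(t,t')=\int z^{t-t'}d\gamma$ for some measure $\gamma$. Convexity and weak lower semicontinuity of the squared norm give
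\[
\Big\|\sum_{t\ge0}a_tm_t\Big\|\le\|\hat a\|_{L^2(\gamma)}
\]
for finitely supported real $(a_t)_{t\ge0}$. Put $\bar m_{t,L}=L^{-1}\sum_{l=0}^{L-1}m_{t+l}$ and $\omega_L=\|\hat d_L1_{\{z\ne1\}}\|_{L^2(\gamma)}$. Then $\|\bar m_{t,L}-\bar m_{t',L'}\|\le\omega_L+\omega_{L'}$, and $\omega_L\to0$. Hence there is $p\in Q_0$ with
\begin{equation}\label{ces}
\sup_{t\ge0}\|\bar m_{t,L}-p\|\to0\qquad(L\to\infty).
\end{equation}

\emph{Step 4: a comparison inequality.} Fix $y\in Q$ and $s,t\ge0$. Square $\|x_{k+t+s}-W^sy\|\le\|x_{k+t}-y\|+\eta_j$, average with $c$, and let $j\to\infty$. We obtain
\begin{equation}\label{cmp}
\|W^sy\|^2-2\langle m_{t+s},W^sy\rangle\le\|y\|^2-2\langle m_t,y\rangle.
\end{equation}
Taking $s=1$, $y=p$ and averaging over $t$ gives $\|Wp-p\|^2\le0$. Thus \eqref{osc} applies to $p$, and $\langle m_t,p\rangle$ does not depend on $t$. By \eqref{ces},
\begin{equation}\label{pp}
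\langle m_t,p\rangle=\|p\|^2\quad\forall t\ge0,\qquad\langle x_N,p\rangle\to\|p\|^2.
\end{equation}
Next take $y=x_k$ in \eqref{cmp}. By \eqref{shadow} and \eqref{osc},
\begin{equation}\label{mon}
\langle m_t,x_k\rangle\le\langle m_{t+s},x_{k+s}\rangle+o(1),
\end{equation}
uniformly in $t,s\ge0$ and $k$ with $k,k+s\in H_j$. Replace $k$ by $k+t'$, take $s=1$, average and pass to the limit. This shows that $\langle m_t,m_{t'}\rangle\le\langle m_{t+1},m_{t'+1}\rangle$. So $\langle m_{s+h},m_s\rangle$ increases with $s$ to a limit $\beta(h)=\beta(-h)$, and
\[
|a|_*:=\lim_{s\to\infty}\Big\|\sum_ta_tm_{s+t}\Big\|=\Big(\sum_{t,t'}a_ta_{t'}\beta(t-t')\Big)^{1/2}
\]
is a translation invariant seminorm on the finitely supported real sequences.

\emph{Step 5: conclusion.} Inequality \eqref{cmp} implies
\[
\|W^sy-m_{t+s}\|^2\le\|y-m_t\|^2+\beta(0)-\|m_t\|^2.
\]
Given $\eps>0$, we can therefore choose $t$, and then $i$, so that $\|W^sy_i-m_{t+s}\|\le\eps$ for all $s\ge0$. By \eqref{spec}, $|a|_*\le\|\hat a\|_{L^2(\sigma_i)}+\eps\sum_k|a_k|$ for all $a$. As $|1-\hat d_L|\le L|1-z|$, we find
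\[
|c|_*\le|c*d_L|_*+|c-c*d_L|_*\le|d_L|_*+2^{i/2}L[c]_\sigma+2\eps.
\]
By \eqref{ces}, $|d_L|_*\to\|p\|$. Letting $j\to\infty$, then $L\to\infty$ and $\eps\to0$, we get $\limsup_j|c^j|_*\le\|p\|$.

Put $v_j=\sum_kc_km_{N-k}$. Since $c_k\ge0$ and $\langle m_{N-k},m_{N-k'}\rangle\le\beta(k-k')$, we have $\|v_j\|\le|c^j|_*$. Moreover $\langle v_j,p\rangle=\|p\|^2$ by \eqref{pp}. Hence $v_j\to p$ strongly. Now average \eqref{mon} with $t=0$ and $s=N-k$:
\[
\|m_0\|^2=\lim_j\sum_kc_k\langle m_0,x_k\rangle\le\lim_j\langle v_j,x_N\rangle=\|p\|^2.
\]
Together with $\langle m_0,p\rangle=\|p\|^2$, this gives $m_0=p\in\Fix(W)$.
\end{proof}

\section{The convergence of the algorithm \eqref{Alg}}

\begin{theorem}\label{main}
Assume {\rm(A1)--(A5)}, {\rm(R)}, and one of the following:
\begin{enumerate}
\item[(a)] $\alpha_n=o(\mu_n)$;
\item[(b)] {\rm(N)} holds, $\alpha_n\ll\mu_n$, and $\{\mu_n\}$ is strongly exciting;
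\item[(c)] {\rm(N)} holds, $\alpha_n\ll\mu_n$, $\{\mu_n\}$ is exciting, and either $Aq^*=0$ or $\inf\{\lambda_n:\lambda_n>0\}>0$.
\end{enumerate}
Then every sequence generated by \eqref{Alg} converges strongly to $q^*$.
\end{theorem}

Conditions (i), (ii) and (iii) already imply (R) and (a).

\begin{proof}
\emph{Step 1: reduction to a constant $f$.} We follow Suzuki \cite{Su1}. Put $u=f(q^*)$, and let $\{y_n\}$ be generated by \eqref{Alg} with the constant $u$ in place of $f$. Then
\[
\|x_{n+1}-y_{n+1}\|\le(1-(1-\rho)\alpha_n)\|x_n-y_n\|+\rho\alpha_n\|y_n-q^*\|.
\]
By Lemma \ref{xu}, it suffices to prove $y_n\to q^*$. So we assume $f\equiv u$ and, after a translation, $q^*=0$. Then $\langle u,p\rangle\le0$ for all $p\in\Omega$, and $\|x_n\|\le R:=\max\{\|x_1\|,\|u\|\}$. Suppose that $x_n\not\to0$. We shall find $p\in\Omega$ with $\langle u,p\rangle>0$.

\emph{Step 2: two estimates.} We have $\|x_{n+1}\|^2\le(1-\alpha_n)\|x_n\|^2+2\alpha_n\langle u,x_{n+1}\rangle$. By Lemma \ref{xu} and \eqref{win}, there are $\tau>0$ and $I_r\to\infty$ with
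\[
\alpha(I_r)\le2,\qquad\sum_{n\in I_r}\alpha_n\langle u,x_{n+1}\rangle\ge6\tau.
\]
In particular $\alpha(I_r)\ge6\tau/R^2$. By (R), the weights $w^r=\alpha1_{I_r}/\alpha(I_r)$ satisfy $\sum_k|w^r_{k+1}-w^r_k|\to0$. Consequently
\begin{equation}\label{pos}
\liminf_r\sum_kw^r_k\langle u,x_{k+l}\rangle\ge3\tau\qquad\text{for each }l\ge0.
\end{equation}

Let $Q_0$ be the closed convex hull of $0$ and the $x_n$. For $q\in\Omega\cap Q_0$, convexity gives $\|x_{n+1}-q\|^2\le4R^2\alpha_n+\|T_{\lambda_n}x_n-q\|^2$. Hence
\begin{align*}
E_n(q)&:=\|x_n-q\|^2-\|x_{n+1}-q\|^2+4R^2\alpha_n\\
&\ge\|x_n-q\|^2-\|T_{\lambda_n}x_n-q\|^2\ge0.
\end{align*}
Let $q_1=0,q_2,\dots$ be dense in $\Omega\cap Q_0$. Put $E_n=\sum_i2^{-i}E_n(q_i)$ and $D_n=\|x_n\|^2-\|T_{\lambda_n}x_n\|^2$. Then, for every interval $I$,
\begin{equation}\label{en}
0\le D_n\le2E_n,\qquad E(I)\le4R^2(1+\alpha(I)).
\end{equation}
We will use the following fact twice.

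\smallskip\noindent$(*)$ \emph{Let $c^j$ be weights on intervals $B_j$, with $c^j_k\le M_j\mu_k$ and $M_jD(B_j)\to0$. Then $\sum_kc^j_k\|x_k-T_{\lambda_k}x_k\|\to0$, and every weak cluster point $m$ of $\sum_kc^j_kx_k$ lies in $V$.}
\smallskip

Indeed, $\sum c^j_kD_k/\mu_k\to0$, the sum being taken over the support of $c^j$. The Cauchy--Schwarz inequality and \eqref{s1} give the first assertion. In the same way \eqref{s3} gives $\langle Ay,m-y\rangle\le0$ for all $y\in Q$. Taking $y=m+t(x-m)$ with $x\in Q$ and $t\downarrow0$ (Minty's argument), we get $m\in V$.

\emph{Step 3: case {\rm(a)}.} Here $w^r_k\le M_r\mu_k$ with $M_r\to0$, and $D(I_r)$ is bounded by \eqref{en}. Let $p$ be a weak cluster point of $\sum w^r_kx_k$. Since
\[
\|x_{k+1}-Sx_k\|\le2R\alpha_k+\|x_k-T_{\lambda_k}x_k\|,
\]
$(*)$ and Lemma \ref{mean} give $p\in\Omega$. But $\langle u,p\rangle\ge3\tau$ by \eqref{pos}, a contradiction. From now on we assume (b) or (c).

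\emph{Step 4: choice of starting indices.} Fix $K$ with $16R^2/K<6\tau^2/R^4$. Call $n$ \emph{regular} if $E([n,N])\le K\alpha([n,N])$ whenever $N\ge n$ and $\alpha([n,N])\le1$. We use the covering argument of the maximal inequality. Take the first nonregular index of $I_r$ with an interval violating this inequality, then the first nonregular index of $I_r$ beyond that interval, and so on. The resulting intervals are disjoint and lie in an interval $I$ with $\alpha(I)\le3$. By \eqref{en}, the sum of $\alpha_n$ over the nonregular $n\in I_r$ is at most $16R^2/K$.

Fix $j$ and put $\bar x_{n,j}=j^{-1}\sum_{l=0}^{j-1}x_{n+l}$. By \eqref{pos}, $\sum_nw^r_n\langle u,\bar x_{n,j}\rangle\ge2\tau$ for large $r$. So the indices $n\in I_r$ with
\begin{equation}\label{start}
\langle u,\bar x_{n,j}\rangle\ge\tau
\end{equation}
carry $w^r$-mass at least $\tau/R^2$, and the sum of $\alpha_n$ over them is at least $6\tau^2/R^4$. Hence, for each $j$, there are arbitrarily large regular $n$ satisfying \eqref{start}.

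\emph{Step 5: intervals on which $\{x_n\}$ is almost an orbit.} Let $\sigma$ be the sum of the measures given by Theorem \ref{erg} for $W=ST_0$ and for $W=ST_2$. For each $j$, let $M=M_j\ge j^2$ be given by Definition \ref{D} for $\sigma$ and $\eps=j^{-2}$.

For $n\ge M$, let $B$ consist of $[n,n+j-1]$ followed by $j$ consecutive intervals $J$. Each $J$ is taken as short as possible subject to $\sum_J\min\{\mu_k,1/M\}\ge j^{-2}$ in case (b), and to $\mu(J)\ge M$ in case (c). These intervals exist, because $\alpha_n\ll\mu_n$ and $\sum\alpha_n=\infty$ imply $\sum\mu_n=\infty$. They are $(\sigma,j^{-2},M)$-good, and in both cases $\mu(B)\le j(M+2)$.

Thus $\alpha(B)\to0$ as $n\to\infty$, and $E(B)\to0$ as $n\to\infty$ through regular indices. We fix a regular $n=n_j$ satisfying \eqref{start}, so large that Lemma \ref{side} applies to $B=B_j$ and
\begin{equation}\label{small}
\alpha(B_j)+E(B_j)\le(jM_j)^{-2}.
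\end{equation}
Along a subsequence, the number $\ell$ of Lemma \ref{side} does not depend on $j$. Put $W=ST_\ell$ and $\delta_k=\|T_{\lambda_k}x_k-T_\ell x_k\|$ for $k\in B_j$. We claim that $\delta(B_j)\to0$. Below, $C$ denotes constants independent of $j$ and $k$.

If $\mu_k=0$, then $\lambda_k=\ell$ and $\delta_k=0$. Otherwise \eqref{s1} and \eqref{s2} give
\begin{equation}\label{del}
\delta_k\le C_0\mu_k\frac{\|x_k-T_{\lambda_k}x_k\|}{\lambda_k}\le C_0\min\big\{\mu_k\|Ax_k\|,\,2\sqrt{D_k}\big\}.
\end{equation}
The sequence $\{Ax_k\}$ is bounded, and $\sqrt{D_k}\le2/M$ on $B_j$. In case (b) we deduce
\[
\delta(B_j)\le C\sum_{k\in B_j}\min\{\mu_k,1/M\}\le C\Big(\frac jM+j\Big(\frac1{j^2}+\frac1M\Big)\Big)\le\frac{3C}j.
\]
In case (c) we have $\delta_k\le C\sqrt{\mu_kD_k}$. This follows from \eqref{del} and the first estimate in \eqref{s1} if $Aq^*=0$, and from \eqref{del} and the second estimate in \eqref{s1} if the nonzero steps are bounded below. Hence $\delta(B_j)\le C\sqrt{\mu(B_j)D(B_j)}\to0$ by \eqref{small}. The claim is proved, and therefore
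\[
\sum_{k\in B_j}\|x_{k+1}-Wx_k\|\le2R\alpha(B_j)+\delta(B_j)\to0.
\]

\emph{Step 6: conclusion.} Apply Theorem \ref{erg} to the weights of the $j$ good intervals. Along a subsequence, $\sum_kc^j_kx_k\rightharpoonup m\in\Fix(W)\cap Q_0$. Since $M_jD(B_j)\to0$, $(*)$ gives $m\in V$. Thus $Sm=ST_\ell m=m$, and $m\in\Omega$. We may also assume that $\bar x_{n_j,j}\rightharpoonup p$. Then $Wp=p$ by Lemma \ref{mean}, and $\langle u,p\rangle\ge\tau$ by \eqref{start}.

For each $i$, the total variation of $\|x_k-q_i\|^2$ on $B_j$ is at most $2^iE(B_j)+4R^2\alpha(B_j)$, which tends to $0$. By density, the oscillation of $\|x_k-m\|^2$ on $B_j$ tends to $0$. On the other hand, $\|x_{k'}-p\|^2\le\|x_k-p\|^2+o(1)$ uniformly for $k\le k'$ in $B_j$, by \eqref{shadow}. Subtracting, we obtain
\[
\langle x_{k'}-x_k,m-p\rangle\le o(1)\qquad(k\le k'\text{ in }B_j).
\]
Average uniformly over $k\in[n_j,n_j+j-1]$, and over $k'$ with the weight $c^j$. In the limit, $\|m-p\|^2\le0$. So $p=m\in\Omega$, which is the desired contradiction.
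\end{proof}

\begin{remark}\label{fd}
If $\dim\HH<\infty$, the proof uses Definition \ref{D} only for purely atomic measures.
\end{remark}

The comparison argument of \cite[Theorem 4.2]{May} now gives stability under errors.

\begin{theorem}\label{pert}
Under the hypotheses of Theorem \ref{main}, let $e_n\in\HH$ satisfy $\|e_n\|\ll\alpha_n$. Then, for every $y_1\in Q$, the sequence
\[
y_{n+1}=P_Q\big(\alpha_nf(y_n)+(1-\alpha_n)SP_Q(y_n-\lambda_nAy_n)+e_n\big)
\]
converges strongly to $q^*$.
\end{theorem}

\begin{proof}
If $\{x_n\}$ is given by \eqref{Alg}, then
\[
\|y_{n+1}-x_{n+1}\|\le(1-(1-\rho)\alpha_n)\|y_n-x_n\|+\|e_n\|.
\]
Apply Lemma \ref{xu} and Theorem \ref{main}.
\end{proof}

\begin{corollary}
Let $\varphi:\HH\to\mathbb R$ be convex with an $L$-Lipschitz gradient. Theorems \ref{main} and \ref{pert} apply with $A=\nabla\varphi$, $\nu=1/L$ and $\Omega=\Fix(S)\cap\arg\min_Q\varphi$, provided this set is nonempty.
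\end{corollary}

\begin{proof}
The Baillon--Haddad theorem gives (A3), and $V=\arg\min_Q\varphi$ by the first order optimality condition; see \cite{BC}.
\end{proof}

\section{The necessity of the conditions}

We call the pair $(\{\alpha_n\},\{\lambda_n\})$ \emph{admissible} if \eqref{Alg} converges strongly to $q^*$ for every problem and every starting point.

\begin{theorem}\label{nec}
Assume {\rm(R)} and {\rm(N)}. If \eqref{Alg} converges to $q^*$ for all problems with $Q=\HH=\mathbb R$, then $\alpha_n\ll\mu_n$. Consequently, if $\{\mu_n\}$ is strongly exciting, the pair is admissible if and only if $\alpha_n\ll\mu_n$.
\end{theorem}

\begin{proof}
If $\alpha_n\ll\mu_n$ fails, there are $\tau>0$ and $I_j\to\infty$ with $\mu(I_j)\le2$ and $\alpha(I_j)\ge\tau$. By Lemma \ref{side}, after passing to a subsequence, there is $\ell\in\{0,2\}$ with $\sum_{I_j}|\lambda_k-\ell|\le2C_0$. Take $Ax=x$, $Sx=(1-\ell)x$ and $f\equiv1$. Then $q^*=0$ and
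\[
x_{k+1}-x_k=\alpha_k(1-x_k)-(1-\alpha_k)|\lambda_k-\ell|x_k.
\]
If $x_k\to0$, summation over $I_j$ gives $o(1)\ge\tau/2-o(1)$, which is absurd. The last assertion follows from Theorem \ref{main}(b).
\end{proof}

\begin{corollary}\label{iff}
Assume {\rm(R)} and one of the following:
\begin{enumerate}
\item condition {\rm(iv)} holds;
\item $\{\lambda_n\}$ is monotone;
\item {\rm(N)} holds, $\mu_n>0$, and $\mu_{n+1}/\mu_n$ or $\mu_n/\mu_{n+1}$ is bounded.
\end{enumerate}
Then the pair is admissible if and only if $\alpha_n\ll\mu_n$.
\end{corollary}

\begin{proof}
Condition (N) holds in each case, which gives the necessity. Conversely, let $\alpha_n\ll\mu_n$. In the first case $|\mu_{n+1}-\mu_n|\ll\alpha_n\ll\mu_n$. In the second, $\{\mu_n\}$ is eventually monotone. So Lemma \ref{tame} and Theorem \ref{main}(b) apply in all three cases.
\end{proof}

We now show that Definition \ref{D} describes exactly the steps for which the necessary condition $\alpha_n\ll\mu_n$ is also sufficient.

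\begin{theorem}\label{char}
Let $\limsup\lambda_n<2\nu$ and $\sum\lambda_n=\infty$. The following are equivalent.
\begin{enumerate}
\item The sequence $\{\mu_n\}$ is exciting.
\item For every $\{\alpha_n\}$ satisfying {\rm(R)} and $\alpha_n\ll\mu_n$, the process \eqref{Alg} converges strongly to $q^*$ in every problem with $Aq^*=0$.
\item For every $\{\alpha_n\}$ satisfying {\rm(i)}, $\sum|\alpha_{n+1}-\alpha_n|<\infty$ and $\alpha_n\ll\mu_n$, it converges strongly to $q^*$ in every problem with $Q=\HH$ separable.
\end{enumerate}
If the nonzero steps are bounded away from $0$, these statements are also equivalent to:
\begin{enumerate}
\item[(4)] For every $\{\alpha_n\}$ satisfying {\rm(R)} and $\alpha_n\ll\mu_n$, the pair is admissible.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem \ref{main}(c), (1) implies (2), and also (4) under the extra hypothesis. Each of these implies (3), since $Aq^*=0$ when $Q=\HH$. It remains to disprove (3) when (1) fails.

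In that case there are $\sigma$, $\eps$, numbers $M_j\ge j(2^{j+1}+1)$ and intervals $B_j\subset[M_j,M_{j+1}[$ such that $\mu(B_j)\ge M_j$ and $B_j$ is not $(\sigma,\eps,M_j)$-good. Removing an atom at $1$ does not change $[c]_\sigma$, so we assume $\sigma(\{1\})=0$.

\emph{The sequence $\{\alpha_n\}$.} Choose in $B_j$ a family of $j$ disjoint intervals $J$ with $\mu(J)\ge2^{j+1}$, hence $|J|\ge2^{j+1}$. Put $\alpha_k=2^{-k-1}+1/(j|J|)$ on each such $J$, and $\alpha_k=2^{-k-1}$ elsewhere. Then $\alpha_k\to0$ and $\alpha(B_j)\ge1$. The total variation of $\{\alpha_k\}$ is at most $1+\sum_j2^{-j}$. An interval $I$ with $\mu(I)\le2$ contains none of the intervals $J$, so it meets at most two of them. By \eqref{win}, $\alpha_n\ll\mu_n$.

\emph{A separation argument.} Regard the complex space $L^2(\sigma)$ as a real Hilbert space. Let $U$ be multiplication by $z$, and let $h=1-z$. Consider the vectors $(1-z)\hat c=\sum c_kU^kh$, where $c$ runs through the weights on $B_j$ with $c_k\le M_j\mu_k$. They form a nonempty compact convex set, at distance greater than $\eps$ from $0$. Hence there is a unit vector $y_j$ with $\sum_kc_k\langle U^kh,y_j\rangle>\eps$ for all these $c$. Put
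\[
G_j=\{k\in B_j:\ \langle U^kh,y_j\rangle\le\eps\}.
\]
Then $\mu(G_j)<1/M_j$, since otherwise we could take $c=\mu1_{G_j}/\mu(G_j)$. As $\limsup\lambda_n<2$, it follows that $\lambda(G_j)\to0$.

\emph{The problem.} Let $Q=\HH=\mathbb R\oplus L^2(\sigma)$, $a=(\eps,-h)$, $u=(1,0)$, and
\[
S(t,y)=(t,U^{-1}y),\qquad Ax=\frac{\langle a,x\rangle_+}{\|a\|^2}\,a,\qquad f\equiv u.
\]
Here $V=\{x:\langle a,x\rangle\le0\}$, and $A=I-P_V$ is firmly nonexpansive, so (A3) holds. Since $\Fix(S)=\mathbb R\times\{0\}$, we have $\Omega=\{(t,0):t\le0\}$ and $q^*=0$.

Suppose that $x_k\to0$. Then $w_k:=ST_{\lambda_k}x_k\to0$ as well. For fixed $j$, put $\xi_k=(1,U^{-k}y_j)$. We have $\|\xi_k\|^2=2$, $S\xi_k=\xi_{k+1}$, and $A\xi_k=0$ for $k\in B_j\setminus G_j$. Therefore
\[
\|w_k-\xi_{k+1}\|\le\|x_k-\xi_k\|+\sqrt2\,\lambda_k1_{G_j}(k)\qquad(k\in B_j).
\]
Moreover $\langle u-w_k,x_{k+1}-\xi_{k+1}\rangle\to-1$ uniformly on $B_j$. Since $x_{k+1}=w_k+\alpha_k(u-w_k)$, we get for large $j$ and $k\in B_j$
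\begin{align*}
\|x_{k+1}-\xi_{k+1}\|^2&\le\|w_k-\xi_{k+1}\|^2+2\alpha_k\langle u-w_k,x_{k+1}-\xi_{k+1}\rangle\\
&\le\|x_k-\xi_k\|^2+C\lambda_k1_{G_j}(k)-\alpha_k,
\end{align*}
with $C$ independent of $j$. Summation over $B_j$ gives $2+o(1)\le2+o(1)-\alpha(B_j)$. This contradicts $\alpha(B_j)\ge1$.
\end{proof}

Infinite dimensional counterexamples cannot be avoided here. To show this we use a result of Griesmer \cite[Theorem 2.1, Lemma 3.1 and Proposition 5.2]{Gri}, which strengthens constructions of Katznelson and Saeki. It provides a probability measure $\sigma$ without atoms and a set $\Lambda\subset\mathbb Z$, dense in the Bohr topology, such that
\[
\chi(n):=\|z^n-1\|_{L^2(\sigma)}\to0\qquad(n\in\Lambda,\ |n|\to\infty).
\]
Density means that each function $z^l$, $l\in\mathbb Z$, can be approximated on any finite subset of the circle by functions $z^n$ with $n\in\Lambda$. It survives the removal of finitely many points, because the Bohr topology is Hausdorff and has no isolated points.

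\begin{theorem}\label{dim}
There are steps $\lambda_n\in\{0,\nu\}$ and a sequence $\{\alpha_n\}$ satisfying {\rm(i)} and {\rm(iii)} such that \eqref{Alg} converges to $q^*$ for every finite dimensional problem, but fails to converge strongly to $q^*$ for some problem in a separable Hilbert space.
\end{theorem}

\begin{proof}
The function $\chi$ is even, subadditive, and positive except at $0$. Put $\kappa=\chi(1)/4$. We may assume $0<\chi\le\kappa/4$ on $\Lambda$. For $i\ge1$, define the finite sets
\begin{gather*}
\Lambda_i=\{0\}\cup\{n\in\Lambda:\ 2^{-i-2}\kappa<\chi(n)\le2^{-i-1}\kappa\},\\
G_i=\Lambda_i-\min\Lambda_i,\qquad F_i=G_1+\dots+G_i,
\end{gather*}
and let $F=\bigcup F_i$. Each $G_i$ has minimum $0$, and $\chi\le2^{-i}\kappa$ on $G_i$. Hence $\chi\le\kappa$ on $F$. Every finite subset of $\Lambda$ has a translate in some $F_i$, so $F$ is infinite. For every $i$, each point of $F$ lies in a translate of $F_i$ contained in $F$. We put $\lambda_n=\mu_n=1_F(n)$.

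A weight $c$ supported in $F$ satisfies $\|\hat c-1\|_{L^2(\sigma)}\le\kappa$, and thus $[c]_\sigma\ge\chi(1)-2\kappa=2\kappa$. So $\{\mu_n\}$ is not exciting. Theorem \ref{char} provides $\{\alpha_n\}$ satisfying (i), (iii) and $\alpha_n\ll\mu_n$, and a problem in a separable space for which convergence fails.

Now let $\sigma'$ be purely atomic and let $\eps>0$. Choose $L$ with $[d_L]_{\sigma'}\le\eps/2$. By density, there are $n_0,\dots,n_{L-1}\in\Lambda$ with $\|z^{n_l}-z^l\|_{L^2(\sigma')}\le\eps/4$. The weight $c$ with $\hat c=L^{-1}\sum_lz^{n_l}$ satisfies $[c]_{\sigma'}\le\eps$, and it has a translate supported in some $F_i$. Put $M=2\max F_i+1$. An interval $I$ with $\mu(I)\ge M$ contains a point of $F$ at distance at least $\max F_i$ from both endpoints. Hence $I\cap F$ contains a translate of $F_i$, and $I$ is $(\sigma',\eps,M)$-good. Theorem \ref{main}(c) and Remark \ref{fd} give convergence in finite dimension.
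\end{proof}

\section{Examples}

We take $\nu=1$ and, as in the experiments of \cite{May}, $\alpha_n=n^{-\theta}$ with $0<\theta\le1$. The table lists exactly the values of $\theta$ for which the pair is admissible. In it $\zeta>0$, and $d\ge2$ is an integer.

\begin{center}
\begin{tabular}{cll}
\hline\hline
&Steps $\lambda_n$&Admissible for\\
\hline
(1)&any sequence in $[a,b]\subset\,]0,2[$&every $\theta$\\
(2)&$n^{-\zeta}$, or $2-n^{-\zeta}$&$\theta>\zeta$\\
(3)&$1+\sin\sqrt n$&$\theta>1/3$\\
(4)&$1$ at the times $k^d+\lfloor k\sqrt2\rfloor$, $0$ elsewhere&$\theta>1-1/d$\\
(5)&$1$ at the times $k^d$, $0$ elsewhere&no $\theta$\\
(6)&$1$ at the even times, $0$ elsewhere&no $\theta$\\
\hline
\end{tabular}
\end{center}

Line (1) follows from Theorem \ref{main}(a), and line (2) from Corollary \ref{iff}.

In line (3), $\mu_n$ is comparable to the squared distance from $\sqrt n$ to $\pi/2+\pi\mathbb Z$. Hence the longest intervals $I$ starting in $[n,2n]$ with $\mu(I)\le2$ have length of order $n^{1/3}$. So $\alpha_n\ll\mu_n$ if and only if $\theta>1/3$. As $|\lambda_{n+1}-\lambda_n|\le n^{-1/2}$, condition (N) holds and $|\mu_{n+1}-\mu_n|\ll\mu_n$. Lemma \ref{tame} and Theorem \ref{nec} apply.

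For line (4), put $n_k=k^d+\lfloor k\sqrt2\rfloor$ and $e(t)=e^{2\pi it}$. We use the uniform version of Weyl's theorem \cite{Law}: a real polynomial with an irrational coefficient other than the constant term is equidistributed modulo $1$ on $[K+1,K+L]$ as $L\to\infty$, uniformly in $K$. For $z=e(s)$ with $0<s<1$, we have
\[
z^{n_k}=e(sk^d+sk\sqrt2)\,g(k\sqrt2),\qquad g(t)=e\big(-s(t-\lfloor t\rfloor)\big).
\]
Approximate $g$ in $L^1(0,1)$ by a trigonometric polynomial. The resulting error in the averages is controlled by the theorem applied to $k\sqrt2$. What remains are averages of $e(sk^d+(s+m)k\sqrt2)$ with $m\in\mathbb Z$, and one of the two coefficients is irrational. Hence $L^{-1}\sum_{k=K+1}^{K+L}z^{n_k}\to0$ uniformly in $K$. By dominated convergence, the uniform weights on $L$ consecutive points $n_k$ satisfy $[c]_\sigma\to0$ uniformly in their position. So $\{\mu_n\}$ is exciting. The sum of $\alpha_n$ between $n_k$ and $n_{k+1}$ has order $k^{d-1-d\theta}$, so $\alpha_n\ll\mu_n$ if and only if $\theta>1-1/d$. We conclude by Theorems \ref{main}(c) and \ref{nec}. In this example, $A$ and $P_Q$ are used only about $n^{1/d}$ times in the first $n$ iterations.

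In lines (5) and (6), the times with $\lambda_n\ne0$ miss a residue class $r$ modulo $4$. Every weight supported on them satisfies $\sum_{z^4=1}z^{-r}\hat c(z)=0$, and so $|\hat c(z)|\ge1/3$ at some fourth root of unity $z\ne1$. For the counting measure on these roots and $\eps=1/3$, no interval is good. The last two parts of the proof of Theorem \ref{char} then apply to any intervals $B_j\to\infty$ with $\mu(B_j)\ge M_j=j$ and $\alpha(B_j)\ge1$.

Two questions remain open. We do not know whether the last hypothesis in Theorem \ref{main}(c) can be dropped. And when $\{\mu_n\}$ is not exciting, particular sequences $\{\alpha_n\}$ may still give an admissible pair, as Theorem \ref{main}(a) shows; we have no complete description of them.

\end{document}
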